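\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}

\begin{document}

\title{Discreteness of Sum-of-Absolute-Values\\
Optimal Control by a Scaling Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the discreteness theorem of Ikeda,
Nagahara and Ono for sum-of-absolute-values (SOAV) optimal control. The
plant is single-input, linear, time-invariant and controllable, with a
non-singular state matrix. The alphabet is finite and symmetric, and the
weights are non-negative, the first being positive. The theorem says that
every optimal control either takes its values in the alphabet or is
bounded by the smallest level, almost everywhere. We show that any other
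control can be changed, at no cost, so that it steers a larger multiple
of the initial state to the origin. Scaling it back then lowers the cost.
This argument uses no minimum principle, separation theorem or convexity.
Short proofs of the accompanying existence, uniqueness and continuity
theorems are included.
\end{abstract}

\section{Introduction}

A discrete-valued control is an input whose values lie in a prescribed
finite alphabet. Such inputs are needed when an actuator has only a few
levels, or when the input is sent over a digital channel. Ikeda, Nagahara
and Ono \cite{INO} showed that they can be designed by convex
optimization: one minimizes a weighted sum of the $L^1$ distances from
the input to the letters of the alphabet. The method rests on their
discreteness theorem \cite[Theorem~2]{INO}. For a controllable
single-input linear plant with a non-singular state matrix, a symmetric
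alphabet and positive weights, it states that every minimizer is either
alphabet-valued or bounded by the smallest level.

The usual tool for such results is Pontryagin's minimum principle. It
gives the classical case of the alphabet $\{0,\pm1\}$ \cite{AF,NQN}. In
\cite{INO} one takes a costate, minimizes the Hamiltonian for each range
of the switching function, and then examines the singular sets, with
separate arguments for zero and non-zero thresholds. The calculation can
be written compactly, as Agrachev and Kazandjian do for the $L^1$ cost
\cite[Section~2]{AK}. It still depends on the theorem that supplies the
costate, and it has to allow for abnormal extremals, which do occur
(Section~\ref{sec:example}). Related multilevel problems have been
treated by the minimum principle \cite{BEO,APH} and by convex duality
\cite{CK,BZ}. These arguments also recover the control from a dual
variable.

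Here we instead construct a cheaper control directly. Suppose that $u$
steers $\xi$ to the origin and stays strictly between two adjacent
letters on a set of positive measure. The cost is affine there, so a
small perturbation $\varepsilon v$ of mean zero is free. We choose $v$ to
steer $\xi$ to the origin as well. Then
\[
 \frac{u+\varepsilon v}{1+\varepsilon}
\]
is feasible, and it costs less than $u$ unless $u$ is bounded by the
smallest level. This one construction covers all pairs of adjacent
letters and all initial states, including those on the boundary of the
reachable set. Beyond basic integration and linear algebra, it needs only
the identity theorem for analytic functions.

Two ingredients are old. Perturbing a function where it stays away from
its extreme values is the idea of Lindenstrauss's proof of Lyapunov's
convexity theorem \cite{Lin}; see Artstein \cite{Art} for its use in
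bang-bang theorems. There the perturbation preserves the constraints, and
one concludes that \emph{some} solution is bang-bang. Perturbations that
preserve both the constraints and the $L^1$ cost are also used in
\cite[Section~2]{AK} to show non-uniqueness for the double integrator.
The second ingredient, the rank computation in
Appendix~\ref{app:steer}, is the classical test for normality
\cite{AF}, which \cite{INO} and \cite{AK} use too. Our contribution is to
move the constraint in the direction of $\xi$ and then rescale. This
gives a conclusion about \emph{every} optimal control without an
optimality condition.

Section~\ref{sec:math} fixes notation. Section~\ref{sec:problem} states
the problem and treats existence, discreteness and uniqueness;
Theorems~1--4 are numbered as in \cite{INO}. Section~\ref{sec:value}
applies a similar perturbation to the value function.
Section~\ref{sec:example} gives examples, and
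Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the
appendices. No result of \cite{INO} is used.

\section{Mathematical preliminaries}
\label{sec:math}

Fix $T>0$. Signals are real measurable functions on $[0,T]$, identified
when they agree almost everywhere (a.e.). We write $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms, and $m$ for
Lebesgue measure. A pair $A\in\R^{n\times n}$, $B\in\R^{n\times1}$ is
\emph{controllable} if $[B\ AB\ \cdots\ A^{n-1}B]$ is non-singular.

We use the identity theorem in the following form: a real-analytic
function on $\R$ with infinitely many zeros in $[0,T]$ is identically
zero.

For existence and continuity, but not for Theorem~\ref{th:main}, we also
use standard facts about $L^2$ \cite[Chapter~3]{Bre}. Every sequence in a
bounded closed convex set has a subsequence converging weakly to a point
of that set. If $F$ is convex and continuous and $u_k\to u$ weakly, then
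$F(u)\le\liminf_k F(u_k)$.

\section{Discrete-valued control problem}
\label{sec:problem}

The plant is
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R,
\]
and the alphabet is $\U\triangleq\{\pm U_1,\dots,\pm U_N\}$, where
\[
 0\le U_{\min}=U_1<U_2<\dots<U_N=1 .
\]
The set $[-1,1]\setminus\U$ consists of finitely many disjoint open
intervals, which we call \emph{gaps}.

By variation of constants, an input $u$ steers $x(0)=\xi$ to $x(T)=0$
exactly when $\Gamma u=\xi$, where
\[
 \Gamma u\triangleq-\int_0^T e^{-At}Bu(t)\,dt .
\]
The set of feasible controls and the reachable set are therefore
\begin{align*}
 \mathcal U(\xi)&\triangleq\{u:\ \|u\|_\infty\le1,\ \Gamma u=\xi\},\\
 \mathcal R&\triangleq\{\Gamma u:\ \|u\|_\infty\le1\}.
\end{align*}
The SOAV cost is
\[
 J(u)\triangleq\sum_{i=1}^N w_i\bigl(\|u-U_i\|_1+\|u+U_i\|_1\bigr).
\]
Throughout, the weights sum to $1$ and satisfy
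\begin{equation}
 w_1>0,\qquad w_2,\dots,w_N\ge0 .
 \label{eq:weights}
\end{equation}
Positivity of the weights is implicit in \cite{INO}, where the successive
slopes of the integrand are taken to be strictly increasing.

\begin{problem}[SOAV optimal control]
Given $\xi\in\R^n$, minimize $J$ over $\mathcal U(\xi)$.
\end{problem}

\subsection{Existence}

For completeness we recall the usual direct method.

\begin{theorem}[existence]
\label{th:exist}
Every $\xi\in\mathcal R$ has an optimal control.
\end{theorem}
\begin{IEEEproof}
The set $\{u:\|u\|_\infty\le1\}$ is bounded, closed and convex in $L^2$.
A minimizing sequence in $\mathcal U(\xi)$ therefore has a subsequence
converging weakly to some $u$ in this set. Since $\Gamma$ is linear and
bounded on $L^2$, we have $\Gamma u=\xi$. Since $J$ is convex and
continuous on $L^2$, we have $J(u)\le\inf_{\mathcal U(\xi)}J$.
\end{IEEEproof}

\subsection{Discreteness of SOAV optimal control}

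We need one fact about the cost and one about the plant.

\begin{lemma}
\label{lem:cost}
We have $J(u)=\int_0^T L(u(t))\,dt$ for a function $L$ that is affine on
each gap. If $\|u\|_\infty\le1$ and $0\le\lambda<1$, then
$J(\lambda u)\le J(u)$, with equality if and only if
$\|u\|_\infty\le U_{\min}$.
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:cost}.
\end{IEEEproof}

\begin{lemma}
\label{lem:steer}
Let $(A,B)$ be controllable with $A$ non-singular, and let
$E\subset[0,T]$ have positive measure. For every $\xi\in\R^n$ there is
$v\in L^\infty$, vanishing outside $E$, such that
\[
 \int_0^T v(t)\,dt=0,\qquad \Gamma v=\xi .
\]
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:steer}.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}[discreteness]
\label{th:main}
Let $(A,B)$ be controllable with $A$ non-singular. Every optimal control
$u$, for any initial state $\xi$, has at least one of the following
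properties:
\begin{enumerate}
\item[(i)] $u(t)\in\U$ for a.e.\ $t\in[0,T]$;
\item[(ii)] $\|u\|_\infty\le U_{\min}$.
\end{enumerate}
If $U_{\min}=0$, then (i) always holds.
\end{theorem}
\begin{IEEEproof}
Suppose that both properties fail. Since (i) fails, $u$ lies in some gap
$(\alpha,\beta)$ on a set of positive measure. Hence, for some
$\delta>0$, the set
\[
 E\triangleq\{t\in[0,T]:\ \alpha+\delta\le u(t)\le\beta-\delta\}
\]
has positive measure. Take $v$ from Lemma~\ref{lem:steer} and put
$z\triangleq u+\varepsilon v$. Since (ii) fails, we can choose
$\varepsilon>0$ so small that
\[
 \|z\|_\infty>U_{\min}
 \quad\text{and}\quad
 \varepsilon\|v\|_\infty<\delta .
\]
Outside $E$ we have $z=u$. On $E$ both $u$ and $z$ lie in
$(\alpha,\beta)$, where $L$ has a constant slope $a$. Thus
$\|z\|_\infty\le1$ and
\[
 J(z)-J(u)=a\varepsilon\int_0^T v(t)\,dt=0 .
\]
Moreover $\Gamma z=(1+\varepsilon)\xi$, so
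$z/(1+\varepsilon)\in\mathcal U(\xi)$. By Lemma~\ref{lem:cost},
\[
 J\Bigl(\frac{z}{1+\varepsilon}\Bigr)<J(z)=J(u),
\]
which contradicts the optimality of $u$.

If $U_{\min}=0$, then $0\in\U$, and so (ii) implies (i).
\end{IEEEproof}

The proof gives a little more. The competitor tends to $u$ in $L^\infty$
as $\varepsilon\to0$, so the theorem holds for local minimizers in that
norm. It also holds for real weights whose partial sums $w_1+\dots+w_k$
are all positive, since Appendix~\ref{app:cost} uses nothing else. For
such weights $J$ need not be convex.

We return to the weights \eqref{eq:weights} and determine which
alternative occurs. Put
\[
 \mathcal R_{\min}\triangleq\{\Gamma u:\ \|u\|_\infty\le U_{\min}\}.
\]
Lemma~\ref{lem:cost} with $\lambda=0$ shows that, for $\|u\|_\infty\le1$,
\begin{equation}
 J(u)\ge J(0),\ \text{with equality iff }\|u\|_\infty\le U_{\min}.
 \label{eq:min}
\end{equation}
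In view of Theorem~\ref{th:exist}, $\mathcal R_{\min}$ is thus the set of
states with optimal value $J(0)=2T\sum_i w_iU_i$, which is its definition
in \cite{INO}.

\begin{theorem}[dependence on the initial state]
\label{th:states}
Let $(A,B)$ be controllable with $A$ non-singular. Every optimal control
for $\xi\in\mathcal R\setminus\mathcal R_{\min}$ satisfies (i), and every
optimal control for $\xi\in\mathcal R_{\min}$ satisfies (ii).
\end{theorem}
\begin{IEEEproof}
In the first case no feasible control satisfies (ii), so
Theorem~\ref{th:main} gives (i). In the second case some feasible control
has cost $J(0)$. By \eqref{eq:min}, every optimal control has this cost
and satisfies (ii).
\end{IEEEproof}

As in \cite{INO}, uniqueness follows by taking a convex combination of
two optimal controls.

\begin{theorem}[uniqueness]
Let $(A,B)$ be controllable with $A$ non-singular, and let
$\xi\in\mathcal R$. If $\xi\notin\mathcal R_{\min}$ or $U_{\min}=0$, then
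$\xi$ has exactly one optimal control.
\end{theorem}
\begin{IEEEproof}
By Theorems~\ref{th:exist}--\ref{th:states}, optimal controls exist and
all of them satisfy (i). Let $u_1,u_2$ be optimal, and let $d\in(0,2]$ be
the least distance between distinct points of $\U$. By convexity,
$u_1+\frac d3(u_2-u_1)$ is also optimal. Almost everywhere, this control
and $u_1$ both lie in $\U$ and differ by at most $2d/3$. They are
therefore equal, and $u_1=u_2$.
\end{IEEEproof}

\section{Value function}
\label{sec:value}

For $\xi\in\mathcal R$, let $V(\xi)\triangleq\min_{\mathcal U(\xi)}J$.
Correcting a control on a set of positive measure also gives a short
proof of \cite[Theorem~6]{INO}. It needs no description of the boundary
of $\mathcal R$.

\begin{theorem}[continuity]
For a controllable pair $(A,B)$, the function $V$ is continuous on
$\mathcal R$.
\end{theorem}
\begin{IEEEproof}
Let $\xi_k\to\xi$ in $\mathcal R$, and let $u_k$ be optimal for $\xi_k$.
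Choose a subsequence along which $J(u_k)$ tends to $\liminf_k V(\xi_k)$
and $u_k$ converges weakly. As in Theorem~\ref{th:exist}, the limit lies
in $\mathcal U(\xi)$, and $V(\xi)\le\liminf_k V(\xi_k)$.

It remains to show that $\limsup_k V(\xi_k)\le V(\xi)$. Let $u$ be
optimal for $\xi$. If $|u|=1$ a.e., then $V(\xi)=2T\ge V(\xi_k)$ by
formula \eqref{eq:L} below. Otherwise
$E\triangleq\{t:|u(t)|\le1-\delta\}$ has positive measure for some
$\delta>0$. The matrix
\[
 W\triangleq\int_E g(t)g(t)^{\mathrm T}dt,\qquad
 g(t)\triangleq e^{-At}B,
\]
is invertible. Indeed, $p^{\mathrm T}Wp=0$ implies
$p^{\mathrm T}g\equiv0$ by the identity theorem, so
$p^{\mathrm T}A^jB=0$ for all $j\ge0$, and $p=0$. Let
$v_k\triangleq g^{\mathrm T}W^{-1}(\xi-\xi_k)$ on $E$ and
$v_k\triangleq0$ elsewhere. Then $\Gamma(u+v_k)=\xi_k$ and
$\|v_k\|_\infty\to0$. For large $k$ we thus have
$u+v_k\in\mathcal U(\xi_k)$, and
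$V(\xi_k)\le J(u+v_k)\to V(\xi)$.
\end{IEEEproof}

\section{Examples}
\label{sec:example}

Take $\U=\{0,\pm1\}$ and $w_1=w_2=1/2$, so that $L(s)=|s|+1$ on $[-1,1]$.
We first exhibit the abnormal case that a costate proof has to cover. Let
\[
 A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
 B=\begin{bmatrix}0\\1\end{bmatrix},\quad
 \xi=\begin{bmatrix}0\\-2\end{bmatrix},\quad T=\pi .
\]
The hypotheses of Theorem~\ref{th:main} hold, and $\Gamma u=\xi$ reads
\[
 \int_0^\pi u(t)\sin t\,dt=0,\qquad \int_0^\pi u(t)\cos t\,dt=2 .
\]
Since $\int_0^\pi|\cos t|\,dt=2$, the only feasible control is
$u(t)=\operatorname{sgn}(\cos t)$, which is therefore optimal. Suppose
that $u(t)$ minimized $L(s)+q(t)s$ over $|s|\le1$ for a.e.\ $t$, with $q$
continuous. Then $q\le-1$ on $(0,\pi/2)$ and $q\ge1$ on $(\pi/2,\pi)$,
which is impossible. So no costate exists for the normal Hamiltonian,
the only one considered in the proof of \cite[Theorem~2]{INO}. That proof
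can be completed by adding the abnormal case, as is done for the $L^1$
cost in \cite{AK}. The scaling argument needs no such case.

Next, two of the hypotheses cannot be dropped. For the integrator $A=0$,
$B=1$ with $\xi=-T/2$, every feasible control has
$\|u\|_1\ge\int_0^T u\,dt=T/2$. Hence $u\equiv1/2$ is optimal, and it
satisfies neither (i) nor (ii). If instead $w_1=0$ and $w_2=1$, then
$J(u)=2T$ whenever $\|u\|_\infty\le1$. For any plant, $u\equiv1/2$ is
then optimal for the state $\Gamma u$.

\section{Conclusion}
\label{sec:conclusion}

For controllable single-input plants with non-singular $A$ and weights
satisfying \eqref{eq:weights}, we have derived the discreteness of SOAV
optimal control from one zero-mean perturbation followed by a rescaling.
We have also given short proofs of the existence, uniqueness and
continuity theorems of \cite{INO}. The switching bound and the results on
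model predictive control in that paper have not been revisited.

\appendices

\section{Proof of Lemma~\ref{lem:cost}}
\label{app:cost}

For $U\ge0$ we have $|s-U|+|s+U|=2\max\{|s|,U\}$. The integrand of $J$ is
therefore
\begin{equation}
 L(s)=2\sum_{i=1}^N w_i\max\{|s|,U_i\}.
 \label{eq:L}
\end{equation}
This function is even, is constant on $[-U_1,U_1]$, and is affine on
$[U_k,U_{k+1}]$ with slope $2(w_1+\dots+w_k)>0$. Hence it is affine on
each gap. Also, for $0\le\lambda<1$, we have $L(\lambda s)=L(s)$ if
$|s|\le U_1$, and $L(\lambda s)<L(s)$ if $U_1<|s|\le1$. Setting $s=u(t)$
and integrating proves the lemma.

\section{Proof of Lemma~\ref{lem:steer}}
\label{app:steer}

As $v$ ranges over the bounded signals vanishing outside $E$, the pairs
$(\int_0^T v\,dt,\ \Gamma v)$ form a linear subspace of $\R\times\R^n$.
Let $(c,p)$ be orthogonal to this subspace, and put
\[
 f(t)\triangleq c-p^{\mathrm T}e^{-At}B .
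\]
Then $\int_E fv\,dt=0$ for all such $v$. Taking $v=f$ on $E$ shows that
$f=0$ a.e.\ on $E$. As $f$ is analytic and $m(E)>0$, it follows that
$f\equiv0$. Its derivatives of orders $1,\dots,n$ at $t=0$ give
\[
 p^{\mathrm T}A\,[B\ AB\ \cdots\ A^{n-1}B]=0 .
\]
Both matrices are non-singular, so $p=0$, and then $c=0$. The subspace is
thus all of $\R\times\R^n$, and it contains $(0,\xi)$.

\end{document}
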